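# Approximating One Pareto Optimal Solution of a Combinatorial Multicriteria Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We investigate the problem of finding a single solution that is, in each of $Q$ criteria, at most $\beta$ times as expensive as some Pareto optimal solution. For the bottleneck TSP with triangle inequality and any fixed $Q$, the best ratio attainable in polynomial time is exactly $2^Q$ unless $P=NP$, although the whole Pareto set can be approximated within 2. If several tours may be returned, only one of which has to be good, then $2^{\Theta(Q)}$ tours are sufficient and, unless $P=NP$, necessary for any constant ratio above 2. For general problems with positive weights, an $\alpha$-approximation of the weighted single criterion problems yields ratio $(1+\varepsilon)\alpha^Q$. The exponent is also necessary for sum objectives: for set covering with fixed $Q$ the best ratio is $\Theta(\log^Q n)$ unless $P=NP$.

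**Keywords:** Multicriteria Optimization, Approximation Algorithms, Hardness of Approximation, Bottleneck TSP

**AMS subject classification:** 90C29, 90C27, 68Q17

## 1 Introduction

This paper is about a very modest goal in multicriteria optimization: to produce one solution that is almost as good, in every criterion, as one Pareto optimal solution. We do not care which Pareto optimal solution it is. For shortest paths or spanning trees with sum objectives there is nothing to do, since minimizing the sum of the criteria gives a Pareto optimal solution. If the single criterion problem is $NP$-hard, however, the sum can only be minimized approximately, and a small error in the sum may hide a very large relative error in one criterion.

Ehrgott [10] studied algorithms that return one solution and measured their quality by norms. In his conclusions he proposed a component-wise performance ratio and asked for problems in which it can be bounded, with respect to some or to all Pareto optimal solutions. We take the first option and ask a quantitative question that seems not to have been considered: *how does the best possible ratio depend on the number of criteria?*

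One would expect this task to be easier than approximating the whole Pareto set. We will see that the opposite can be true, by an exponential margin. In Section 2 we show that a single criterion ratio $\alpha$ turns into essentially $\alpha^Q$, and that in general no better exponent is possible unless $P=NP$. In Section 3 we prove our main result: for the bottleneck travelling salesman problem (TSP) with triangle inequality and fixed $Q$, the threshold is exactly $2^Q$. We also estimate how many tours must be returned to obtain a smaller ratio.

We first fix the notation and relate the question to earlier work.

### 1.1 Combinatorial Multicriteria Optimization Problems

We use the notation of [10]. An instance of a problem (P) consists of a set $E$ of $m$ elements and a nonempty family $\mathcal F$ of nonempty subsets of $E$. There are $Q$ weight functions $w_1,\dots,w_Q$ on $E$. Throughout, weights are positive integers, and rational weights are tacitly scaled. The objectives, all to be minimized, are either

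$$f_q(S)=\sum_{e\in S}w_q(e)\qquad\text{or}\qquad f_q(S)=\max_{e\in S}w_q(e),\qquad q=1,\dots,Q.$$

The two problems are denoted by $Q$-$\sum P$ and $Q$-$\max P$. We write $w=(w_1,\dots,w_Q)$, $f=(f_1,\dots,f_Q)$ and $\mathbf 1=(1,\dots,1)$, and compare vectors component-wise. A solution $S^*$ is Pareto optimal if $f(S)\le f(S^*)$ implies $f(S)=f(S^*)$. For every $S\in\mathcal F$ there is a Pareto optimal $S^*$ with $f(S^*)\le f(S)$.

**Definition 1** *Let $\beta\ge1$.*

1. *A solution $S\in\mathcal F$ is $\beta$-close if $f(S)\le\beta f(S^*)$ for some Pareto optimal solution $S^*$.*
2. *A $(\beta,k)$-algorithm is a deterministic polynomial time algorithm that returns at most $k$ feasible solutions, at least one of which is $\beta$-close. A $(\beta,1)$-algorithm is said to have ratio $\beta$.*

The component-wise ratio of [10], used earlier in [22] for bicriteria linear programs, is

$$R_q(S,S^*)=\frac{|f_q(S)-f_q(S^*)|}{f_q(S^*)}.$$

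If $R_q(S,S^*)\le\beta-1$ for all $q$, then $f(S)\le\beta f(S^*)$. The converse holds if $\beta\ge2$ or if $f(S^*)\le f(S)$, and one of these conditions is met in each of our upper bounds. All our results therefore hold for $R_q$, with $\beta-1$ in place of $\beta$.

### 1.2 Previous Results

Most work on approximation with several criteria follows Papadimitriou and Yannakakis [19]. A set of solutions is a *$\beta$-approximate Pareto set* if for every $S^*\in\mathcal F$ it contains an $S$ with $f(S)\le\beta f(S^*)$. For fixed $Q$, an $\alpha$-approximation for weighted sums yields such a set with $\beta=Q\alpha+\varepsilon$, see [5, 13]. For $Q$-$\sum TSP$ with triangle inequality, $\beta=2+\varepsilon$ is obtained in [17].

Every $\beta$-approximate Pareto set contains a $\beta$-close solution, but it does not tell us which of its members are $\beta$-close. Our lower bounds show that finding one can be $NP$-hard. The efficiency of the members of approximate Pareto sets is studied from a structural point of view in [4]. Solutions hidden within the tolerance of an approximate subroutine have been used for black box lower bounds, e.g. in [15], where the size of the computed set is at issue. The factor by which one objective can be improved without harming the others, which is what Theorem 1 bounds, has been used as a measure of inefficiency in games [3]. We are not aware of earlier lower bounds for $\beta$-close solutions that grow with $Q$.

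## 2 General Approximability Results

### 2.1 An Upper Bound

For a positive rational vector $b$ consider the single criterion problem with weights

$$\hat w_b(e)=\sum_{q=1}^Q\frac{w_q(e)}{b_q}\quad\text{(sum case)},\qquad \hat w_b(e)=\max_{q}\frac{w_q(e)}{b_q}\quad\text{(bottleneck case)}.$$

Suppose that a polynomial time algorithm returns, for each $b$, a solution $A(b)$ whose value is at most $\alpha$ times the optimum. The rational number $\alpha\ge1$ is assumed to be known. It may depend on the instance, but not on $b$.

We measure progress by the product $\Phi(S)=\prod_q f_q(S)$. The ingredients of the following algorithm are standard, see [5, 13] for reciprocal weights and [14, 16] for the minimization of products.

---

**Algorithm 2.1: Product Descent**

**Input:** An instance and a rational $\varepsilon\in(0,1]$

**Output:** A feasible solution $S$

- **Step 1** Let $\beta:=(1+\varepsilon)\alpha^Q$ and $S:=A(\mathbf 1)$.
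- **Step 2** For $q=1,\dots,Q$ let $b^q$ be the vector $f(S)$ with its $q$-th component divided by $\beta$, and let $S_q:=A(b^q)$.
- **Step 3** If $\Phi(S_q)\le\Phi(S)/(1+\varepsilon)$ for some $q$, let $S:=S_q$ and go to Step 2. Otherwise return $S$.

---

**Theorem 1** *Given such an algorithm $A$, Algorithm 2.1 runs in time polynomial in $1/\varepsilon$ and the input size, even if $Q$ is part of the input. Its output $S$ satisfies $f(S)\le(1+\varepsilon)\alpha^Qf(S^*)$ for every $S^*\in\mathcal F$ with $f(S^*)\le f(S)$. In particular, $S$ is $(1+\varepsilon)\alpha^Q$-close.*

**Proof:**

We have $1\le\Phi\le(m\,w_{\max})^Q$, where $w_{\max}$ is the largest weight. So there are $O(1+Q\log(m\,w_{\max})/\varepsilon)$ iterations.

Suppose that $f(S^*)\le b$ for some $S^*\in\mathcal F$. In the sum case this gives $\sum_qf_q(A(b))/b_q\le\alpha Q$. In the bottleneck case it gives $f(A(b))\le\alpha b$, which implies the same inequality. By the inequality of arithmetic and geometric means,

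$$\Phi(A(b))\le\alpha^Q\prod_{q}b_q.\tag{1}$$

Now let $S$ be the output, and assume that $f(S^*)\le f(S)$ and $f_q(S)>\beta f_q(S^*)$ for some $q$. Then $f(S^*)\le b^q$, and (1) yields $\Phi(S_q)\le\alpha^Q\Phi(S)/\beta=\Phi(S)/(1+\varepsilon)$. Hence the algorithm would not have stopped. □

Sums and maxima of positive multiples of metrics are metrics. The algorithms of Christofides [7] and of Parker and Rardin [20] therefore give the following result.

**Corollary 1** *For symmetric weights with triangle inequality, and with $Q$ part of the input, ratio $(1+\varepsilon)(3/2)^Q$ is attainable for $Q$-$\sum TSP$ and ratio $(1+\varepsilon)2^Q$ for $Q$-$\max TSP$, for every fixed $\varepsilon>0$.*

### 2.2 Lower Bounds for Sum Objectives

Our reductions put several Boolean formulas into one instance. A close solution need not reveal whether any of them is satisfiable, but it does exclude one possibility. This suffices, by an argument known from the theory of selective and membership comparable sets [1, 6, 18, 23]. We include the proof.

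**Lemma 1** *Let $T\ge1$ be fixed. Suppose that a polynomial time procedure, given formulas $\varphi_1,\dots,\varphi_T$, always does one of the following.*

- *It announces, correctly, that at least one of the formulas is satisfiable.*
- *It returns an index $t$ for which the statement "$\varphi_t$ is satisfiable and all the others are not" is false.*

*Then $P=NP$.*

**Proof:**

To decide whether $\varphi$ is satisfiable we maintain a list of formulas, initially $(\varphi)$, that has a satisfiable member if and only if $\varphi$ is satisfiable. For each variable in turn, replace every member by the two formulas obtained by fixing this variable. Then, as long as the list has at least $T$ members, apply the procedure to $T$ of them. If it makes an announcement, $\varphi$ is satisfiable. If it returns $t$, delete that member, which preserves the invariant. The list never has more than $2T$ members, and at the end all of them are constants. □

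Let $(P^\vee)$ be the problem of choosing among alternatives. An instance is a list of instances of (P) on disjoint ground sets, and a feasible solution is a feasible solution of any one of them. With one criterion, (P) and $(P^\vee)$ can be approximated within the same constant factors. We assume that the instances of (P) are closed under scaling of the weights.

**Lemma 2** *Let $Q$ be fixed. Given instances $I_1,\dots,I_Q$ of $1$-$\sum P$ and rationals $K>0$ and $\alpha\ge1$, one can construct in polynomial time an instance $J$ of $Q$-$\sum P^\vee$, consisting of $Q!$ reweighted copies of these instances, with the following property. From any $\alpha^Q$-close solution of $J$ one can read off either a solution of some $I_j$ of value at most $\alpha K$, or an index $q$ for which the statement*

$$\operatorname{opt}(I_q)\le K\quad\text{and}\quad\operatorname{opt}(I_j)>\alpha K\ \text{ for all }j\ne q\tag{2}$$

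*is false.*

**Proof:**

For each bijection $\pi:\{1,\dots,Q\}\to\{0,\dots,Q-1\}$ let $J$ contain a copy $J_\pi$ of $I_{\pi^{-1}(0)}$ in which $w_j$ is the original weight multiplied by $\alpha^{\pi(j)}$. A solution in $J_\pi$ with original value $c$ has the objective values $c\,\alpha^{\pi(j)}$, $j=1,\dots,Q$.

Let $S$ be $\alpha^Q$-close, lying in $J_\pi$ with original value $c$. If $c\le\alpha K$ we are done. Otherwise let $q=\pi^{-1}(Q-1)$, so that $f_q(S)>\alpha^QK$. Assume that (2) holds for this $q$.

Consider any solution in a copy $J_\sigma$ with $\sigma(q)\ne0$. Its original value $c'$ exceeds $\alpha K$. Let $\sigma'$ arise from $\sigma$ by moving $q$ to the front: $\sigma'(q)=0$, $\sigma'(j)=\sigma(j)+1$ if $\sigma(j)<\sigma(q)$, and $\sigma'(j)=\sigma(j)$ if $\sigma(j)>\sigma(q)$. Then $J_{\sigma'}$ is a copy of $I_q$, and for all $j$

$$\operatorname{opt}(I_q)\,\alpha^{\sigma'(j)}\le K\alpha^{\sigma(j)+1}<c'\alpha^{\sigma(j)}.$$

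So the solution is dominated. Consequently every Pareto optimal $S^*$ lies in a copy with $\sigma(q)=0$ and is optimal there. Hence $f_q(S^*)\le K$, and $S$ is not $\alpha^Q$-close, a contradiction. □

**Theorem 2** *Let $\alpha\ge1$ be rational. Suppose that a polynomial time reduction maps each formula to an instance $I$ of $1$-$\sum P$ and a number $K>0$ such that $\operatorname{opt}(I)\le K$ if the formula is satisfiable and $\operatorname{opt}(I)>\alpha K$ otherwise. Then, unless $P=NP$, there is no fixed $Q$ for which $Q$-$\sum P^\vee$ has an algorithm with ratio $\alpha^Q$.*

**Proof:**

Map $\varphi_1,\dots,\varphi_Q$ to instances $I_1,\dots,I_Q$ and scale these to a common $K$. Run the algorithm on the instance $J$ of Lemma 2. A solution of $I_j$ of value at most $\alpha K$ proves that $\varphi_j$ is satisfiable, and (2) says exactly that $\varphi_q$ is the only satisfiable formula. Thus Lemma 1 applies. □

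Some classical problems can express the choice among alternatives themselves. In set covering, $E$ is a family of subsets of a universe of $n$ points, and the feasible solutions are the subfamilies that cover the universe.

**Corollary 2** *For fixed $Q$, set covering with $Q$ sum objectives has an algorithm with ratio $O(\log^Qn)$. There is a constant $c_Q>0$ such that it has no algorithm with ratio $\max\{1,c_Q\ln^Qn\}$ unless $P=NP$.*

**Proof:**

The upper bound follows from Theorem 1 and the greedy algorithm, which has ratio at most $1+\ln n$ [8].

For the lower bound we use the following result [9, 21]. There are a constant $c>0$ and a polynomial time reduction that maps a formula of length $\ell$ to a set covering instance and a number $K$. The optimum is at most $K$ if the formula is satisfiable, and larger than $cK\ln\ell$ otherwise. Let $\ell^a$ bound the size of the universe.

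Pad $\varphi_1,\dots,\varphi_Q$ to a common, sufficiently large length $\ell$, and choose an integer $\alpha\ge1$ between $\frac c2\ln\ell$ and $c\ln\ell$. Construct $J$ as in the proof of Theorem 2, and let $X_\pi$ be the universe of $J_\pi$. We form one set covering instance with universe $X=\prod_\pi X_\pi$. Each set $B$ of $J_\pi$ is represented by $\{x\in X:x_\pi\in B\}$ and keeps its weights.

A family covers $X$ if and only if it contains a cover of some $X_\pi$, since otherwise we can choose an uncovered point in each factor. So the new instance has the same Pareto optimal vectors as $J$, and a $\beta$-close cover of $X$ contains a $\beta$-close solution of $J$. Since $n=|X|\le\ell^{aQ!}$, the choice $c_Q=(c/(2aQ!))^Q$ gives $c_Q\ln^Qn\le\alpha^Q$. Lemmas 2 and 1 complete the proof. □

For comparison, an $O(\log n)$-approximate Pareto set of this problem can be computed for every fixed $Q$ by the results quoted in Section 1.2.

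## 3 The Multicriteria Bottleneck TSP

In this section $\mathcal F$ is the set of Hamiltonian cycles (tours) of a complete graph on $n\ge3$ nodes, and $f_q(C)=\max_{e\in C}w_q(e)$. We always assume that each $w_q$ is symmetric and satisfies the triangle inequality. The number $Q$ is fixed.

The case $Q=1$ was settled by Parker and Rardin [20]: ratio 2 is attainable, and no smaller ratio is unless $P=NP$. Their algorithm rests on Fleischner's theorem [11] that the square of a 2-connected graph is Hamiltonian. A Hamiltonian cycle of the square can be found in polynomial, and even in linear, time [2].

In Section 3.1 we extend this algorithm to $Q$ criteria. The lower bounds are proved in Section 3.2 and illustrated in Section 3.3.

### 3.1 Algorithms

For $b\in\mathbb R^Q$ let $G(b)$ be the spanning subgraph formed by the edges with $w(e)\le b$.

**Lemma 3** *If some tour $C'$ satisfies $f(C')\le b$, then $G(b)$ is 2-connected. If $G(b)$ is 2-connected, a tour $C(b)$ with $f(C(b))\le2b$ can be found in polynomial time.*

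**Proof:**

Hamiltonian graphs are 2-connected. For the second claim take a Hamiltonian cycle in the square of $G(b)$. By the triangle inequality its edges satisfy $w(e)\le2b$. □

Let $\mathcal B$ be the set of vectors $b$ such that each $b_q$ is a value of $w_q$ and $G(b)$ is 2-connected. It has at most $m^Q$ elements and contains the objective vector of every tour. Hence $\{C(b):b\in\mathcal B\}$ is a 2-approximate Pareto set, computable in polynomial time. The following algorithm selects one member.

---

**Algorithm 3.1: Threshold Algorithm for $Q$-$\max TSP$**

**Input:** Distance matrices $w_1,\dots,w_Q$

**Output:** A tour $C$

- **Step 1** Find $b\in\mathcal B$ with minimal product $b_1\cdots b_Q$.
- **Step 2** Return $C:=C(b)$.

---

**Theorem 3** *Consider $Q$-$\max TSP$ with triangle inequality and fixed $Q$.*

1. *Algorithm 3.1 has ratio $2^Q$.*
2. *For every rational $\beta>2$ there is a $(\beta,k)$-algorithm with $k=\binom{Q+s}{Q}$, where $s=\lfloor Q/\log_2(\beta/2)\rfloor$. In particular, $4^Q$ tours suffice for $\beta=4$.*

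**Proof:**

Let $C$ be the output of Algorithm 3.1 and let $C^*$ be Pareto optimal with $f(C^*)\le f(C)$. Since $f(C^*)\in\mathcal B$, Step 1 and Lemma 3 give

$$\prod_{q=1}^Q\frac{f_q(C)}{f_q(C^*)}\le2^Q.\tag{3}$$

All factors are at least 1, so each is at most $2^Q$. This proves the first part.

For the second part let $\sigma=\beta/2$. For each of the $\binom{Q+s}{Q}$ nonnegative integer vectors $a$ with $\sum_qa_q\le s$, put $b_q=\sigma^{-a_q}f_q(C)$, and include $C(b)$ in the output if $G(b)$ is 2-connected. By (3), one of these vectors is given by $a_q=\lfloor\log_\sigma(f_q(C)/f_q(C^*))\rfloor$. For this vector $f(C^*)\le b\le\sigma f(C^*)$. So $G(b)$ is 2-connected and $f(C(b))\le\beta f(C^*)$. □

### 3.2 Limits of Approximation

Lemma 2 does not carry over, because a tour cannot ignore the alternatives it does not choose. In addition, two adjacent edges of weights $u$ and $u'$ create a shortcut of weight at most $u+u'$. We therefore need sets of weight vectors whose pairwise sums are under control.

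**Definition 2** *Let $U$ be a finite nonempty set of positive integer vectors in $\mathbb R^Q$, let $U_1,\dots,U_T\subseteq U$, and let $D=\{u+u':u,u'\in U\}$. These sets form a $(\beta,k)$-blocking system if the following conditions hold.*

- *(B1) For every $d\in D$ and every $t$ there is an $h\in U_t$ with $h\le d$.*
- *(B2) For all $d^1,\dots,d^k\in D$ there is a $t$ such that $d^i\le\beta h$ holds for no $i$ and no $h\in U_t$.*

In the reduction, a tour that does not solve a hard problem will cost at least some $d\in D$. Condition (B1) allows each $U_t$ to contain all Pareto optimal vectors. Condition (B2) says that $k$ such tours cannot be close in all $T$ cases at once.

**Proposition 1** *If a $(\beta,k)$-blocking system exists in $\mathbb R^Q$, then $Q$-$\max TSP$ with triangle inequality has no $(\beta,k)$-algorithm unless $P=NP$.*

**Proof:**

Fix the system and let $M$ be the largest component of a vector in $U$. Note that $d\le2M\mathbf 1$ for all $d\in D$. We describe a procedure as in Lemma 1. Let $\varphi_1,\dots,\varphi_T$ be given, and put

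$$\psi_0=\bigvee_{s=1}^T\varphi_s,\qquad\psi_t=\bigvee_{s\ne t}\varphi_s\quad(t=1,\dots,T).$$

*The multigraph $H$.* The Hamiltonian cycle problem is $NP$-complete for connected cubic graphs [12]. So we can construct connected cubic graphs $H_0,\dots,H_T$ such that $H_t$ is Hamiltonian if and only if $\psi_t$ is satisfiable. For $t\ge1$ add to each edge of $H_t$ a parallel *spare* edge, and call the result *part $t$*. Part 0 is $H_0$ itself. Choose one vertex in each part and identify the chosen vertices to a single vertex $r$. This gives $H$.

To each edge $e$ of $H$ and each end $v$ of $e$ we assign a list $L(e,v)$. For a spare edge of part $t$, the list is $U_t$ at one end and $U$ at the other. All other lists are $U$.

*The graph $\Gamma$.* It contains the vertices of $H$ and a *gate* $g_e$ for every edge $e$ of $H$. For each $e$, each end $v$ of $e$ and each $u\in L(e,v)$, it contains a *leg with label $u$*. This is a path of $2M+1$ edges from $v$ to $g_e$ with new inner nodes. Its first $2M$ edges have length $\mathbf 1$, and its last edge has length $u$. The *cluster* of $v$ consists of $v$ and the inner nodes of all legs starting at $v$. The clusters are the components that remain when the gates are deleted.

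*The TSP instance.* Let $w_q$ be the shortest path distance in $\Gamma$ with respect to the $q$-th component of the lengths. Let $\Delta$ be the maximum degree of $\Gamma$. Replace every node other than a gate by $\Delta$ copies. The copies inherit its cluster and its distances to other nodes, and have distance $\mathbf 1$ from each other. All distances are at least $\mathbf 1$, so the triangle inequality is preserved. The instance has polynomial size.

Call an edge $[x,y]$ of the complete graph *long* if $w(x,y)\ge d$ for some $d\in D$.

**Claim 1.** *Suppose that $[x,y]$ is not long and that $x,y$ do not lie in a common cluster. Then one of them is a gate $g_e$, the other lies in the cluster of an end $v$ of $e$, and $w(x,y)\ge u$ for some $u\in L(e,v)$.*

We may regard $x$ and $y$ as distinct nodes of $\Gamma$. Call a simple $x$-$y$ path in $\Gamma$ *short* if its length is less than $2M$ in at least one component. Since $[x,y]$ is not long, a short path $R$ exists, and it contains a gate $g_e$. A path from a gate to a vertex of $H$ or to another gate contains a whole leg, which $R$ cannot. So $R$ consists of $g_e$ and final pieces of one or two legs ending there.

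An inner node lies on only one leg, so $R$ is determined by $x$ and $y$. It is thus the only short path, and for every $q$

$$w_q(x,y)\ge\min\{2M,\ \text{length of }R\text{ in component }q\}.\tag{4}$$

If $R$ used two legs, with labels $u$ and $u'$, then (4) would give $w(x,y)\ge u+u'$, and $[x,y]$ would be long. So $g_e$ is an end of $R$, the other end lies on a leg with some label $u$, and (4) gives $w(x,y)\ge u$. This proves Claim 1.

**Claim 2.** *If a tour $C$ has no long edge, then $\psi_0$ is satisfiable. Moreover, for each $t\ge1$, either $\psi_t$ is satisfiable or $f(C)\ge h$ for some $h\in U_t$.*

By Claim 1, both neighbours of $g_e$ on $C$ lie in clusters of ends of $e$. Call $e$ *crossed* if they lie in different clusters. Also by Claim 1, $C$ changes clusters only through gates. It visits every cluster, and it visits every gate exactly once. Hence the crossed edges form a connected spanning subgraph of $H$ in which all degrees are even.

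The same is true within each part. Connectivity follows because the parts meet only in $r$. The degree of $r$ within a part is even because all other degrees in that part are even.

If no spare edge of part $t$ is crossed, we obtain a connected spanning subgraph of the cubic graph $H_t$ with even degrees, that is, a Hamiltonian cycle. This is always the case for $t=0$. If a spare edge $e$ of part $t$ is crossed, then $C$ joins $g_e$ to the cluster of the end with list $U_t$, and Claim 1 gives $f(C)\ge h$ for some $h\in U_t$. This proves Claim 2.

**Claim 3.** *If $\varphi_t$ is satisfiable and all other $\varphi_s$ are not, then $f(C^*)\in U_t$ for every Pareto optimal tour $C^*$.*

In this case $\psi_t$ is unsatisfiable, while $H_s$ is Hamiltonian for all $s\ne t$, including $s=0$. Let $h\in U_t$. We construct a tour $C_h$ with $f(C_h)\le h$.

Let $Z$ consist of a Hamiltonian cycle of each $H_s$, $s\ne t$, and all edges of part $t$. Then $Z$ is a connected spanning subgraph of $H$ with even degrees, and $h$ belongs to both lists of each of its edges. Form a multigraph on the nodes of $\Gamma$ as follows.

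- For $e\in Z$, take both legs at $g_e$ with label $h$ once.
- For $e\notin Z$, take one leg at $g_e$ with label $h$ twice. It exists because at least one end of $e$ has list $U$.
- For every remaining leg, take its first $2M$ edges twice.

This multigraph is connected and spanning, its degrees are even, and every gate has degree 2. An Euler tour visits each gate once and each other node at most $\Delta$ times. Use a new copy at each visit, and insert the unused copies of a node directly after its first visit. Since $\mathbf 1\le h$, every edge of the resulting tour $C_h$ has weight at most $h$.

Now let $C^*$ be Pareto optimal. There is an $h\in U_t$ with $f(C^*)\ge h$, by (B1) if $C^*$ has a long edge and by Claim 2 otherwise. Then $f(C^*)\ge h\ge f(C_h)$, and Pareto optimality forces $f(C^*)=h$. This proves Claim 3.

*The procedure.* Run the $(\beta,k)$-algorithm and obtain tours $C_1,\dots,C_k$, with repetitions if necessary. If one of them has no long edge, announce that one of the formulas is satisfiable. This is correct by Claim 2. Otherwise choose $d^i\in D$ with $d^i\le f(C_i)$ for each $i$, and return the index $t$ given by (B2).

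Suppose that $\varphi_t$ were the only satisfiable formula. Some $C_i$ is $\beta$-close, so Claim 3 would give $d^i\le f(C_i)\le\beta h$ with $h\in U_t$, contrary to the choice of $t$. Hence Lemma 1 applies. □

It remains to find blocking systems. We take the minimal lattice points of a convex set, so that convexity takes care of the pairwise sums. For a real $p>0$ and an integer $N\ge1$ let

$$\Psi(x)=\sum_{q=1}^Qx_q^{-p},\qquad\gamma=\frac{2N}{N+1}\ge1.$$

Let $U=U(p,N)$ be the set of component-wise minimal vectors among the positive integer vectors $u$ with $\Psi(u/N)\le1$. This set is nonempty. It is finite by Dickson's lemma, which says that every set of nonnegative integer vectors in $\mathbb R^Q$ has finitely many minimal elements.

**Lemma 4** *Let $U=U(p,N)$, and let $D$ be as in Definition 2.*

1. *Every $d\in D$ has the form $d=2Ny$ with $\Psi(y)\le1$.*
2. *If $x$ is a positive vector with $\Psi(x)\le\gamma^p$, then there is an $h\in U$ with $h_q<2Nx_q$ for all $q$.*

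**Proof:**

The first part holds because $\Psi$ is convex. For the second let $x'=\gamma x$. Then $\Psi(x')\le1$, and therefore $x'\ge\mathbf 1$. Put $u_q=\lceil Nx'_q\rceil$. Then $\Psi(u/N)\le1$, so some $h\in U$ satisfies $h\le u$. Finally, $u_q<Nx'_q+1\le(N+1)x'_q=2Nx_q$. □

We can now show that Algorithm 3.1 is best possible.

**Theorem 4** *Let $Q\ge1$ be fixed and $1\le\beta<2^Q$. Unless $P=NP$, $Q$-$\max TSP$ with triangle inequality has no algorithm with ratio $\beta$.*

**Proof:**

Choose $N$ so large that $\gamma>\beta^{1/Q}$. As $p\to0$, the power mean $\big((Q-1+\beta^p)/Q\big)^{1/p}$ tends to the geometric mean $\beta^{1/Q}$. So we can choose $p>0$ with

$$\frac{Q-1+\beta^p}{Q}\le\gamma^p.\tag{5}$$

Let $U=U(p,N)$. We index the subsets by the elements $d'\in D$ and put

$$U_{d'}=\{h\in U:\ \beta h_q<d'_q\text{ for at least one }q\}.$$

Condition (B2) for $k=1$ holds with $d'=d^1$.

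To prove (B1), let $d=2Ny$ and $d'=2Nz$ be elements of $D$. By Lemma 4, $\Psi(y)\le1$ and $\Psi(z)\le1$. Hence by (5)

$$\frac1Q\sum_{q=1}^Q\Big(\sum_{j\ne q}y_j^{-p}+(z_q/\beta)^{-p}\Big)=\frac{(Q-1)\Psi(y)+\beta^p\Psi(z)}{Q}\le\gamma^p.$$

Choose a $q$ for which the expression in large parentheses is at most $\gamma^p$. Let $x$ arise from $y$ by replacing $y_q$ with $\min\{y_q,z_q/\beta\}$. Whichever value the minimum takes, $\Psi(x)\le\gamma^p$. Lemma 4 gives an $h\in U$ with $h\le2Ny=d$ and $\beta h_q<2Nz_q=d'_q$. Thus $h\in U_{d'}$, and (B1) holds.

We have found a $(\beta,1)$-blocking system, and Proposition 1 applies. □

Sets of the same form give a lower bound on the number of tours.

**Theorem 5** *Let $Q\ge1$ and $\beta\ge2$ be fixed, and let $a=\lfloor Q/(10\log_2\beta)\rfloor$. Unless $P=NP$, $Q$-$\max TSP$ with triangle inequality has no $(\beta,k)$-algorithm with $k<2^a$.*

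**Proof:**

We may assume $a\ge1$. Let $N=3$ and $p=1/\log_2\beta$, so that $\gamma=3/2$ and $\beta^p=2$. Let $U=U(p,N)$ and $\theta=(\gamma^p-1)/a$. For each set $B\subseteq\{1,\dots,Q\}$ of size $a$ put

$$U_B=\{h\in U:\ h_q<2N\theta^{-1/p}\text{ for all }q\in B\}.$$

Let $d=2Ny\in D$. For (B1), let $x$ arise from $y$ by replacing $y_q$ with $\min\{y_q,\theta^{-1/p}\}$ for all $q\in B$. Then $\Psi(x)\le1+a\theta=\gamma^p$, and Lemma 4 gives an $h\in U_B$ with $h\le d$.

For (B2), say that $d$ *serves* $B$ if $d\le\beta h$ for some $h\in U_B$. In that case every $q\in B$ satisfies $y_q<\beta\theta^{-1/p}$, that is, $y_q^{-p}>\theta/2$. Since $\Psi(y)\le1$, the number of indices with this property is at most

$$\frac2\theta=\frac{2a}{\gamma^p-1}\le\frac{2a}{p\ln\gamma}\le5a\log_2\beta\le\frac Q2.$$

So $d$ serves at most $\binom{\lfloor Q/2\rfloor}{a}\le2^{-a}\binom Qa$ sets. Any $k<2^a$ elements of $D$ therefore leave some $B$ unserved. This is (B2), and Proposition 1 applies. □

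By Theorems 3 and 5, if $P\ne NP$, then for every constant $\beta>2$ the least $k$ for which a $(\beta,k)$-algorithm exists is $2^{\Theta(Q)}$.

### 3.3 An Example

Let $Q=2$, $U_1=\{(1,2)\}$, $U_2=\{(2,1)\}$ and $U=U_1\cup U_2$. Each of the three vectors in $D$ is dominated by both elements of $U$, so (B1) holds. Table 1 gives the smallest $\beta$ with $d\le\beta h$.

| $d$ | $h=(1,2)$ | $h=(2,1)$ |
|---|---|---|
| $(2,4)$ | 2 | 4 |
| $(3,3)$ | 3 | 3 |
| $(4,2)$ | 4 | 2 |

Table 1: Ratios in the Example

Suppose that exactly one of two formulas is satisfiable. In the instance of Proposition 1 the only Pareto optimal vector is then $(1,2)$ or $(2,1)$, depending on which formula it is. Two tours with vectors at most $(2,4)$ and $(4,2)$ cover both cases within a factor of 2. A single tour with a long edge loses a factor of at least 3 in one of the cases. So this small system already excludes every ratio below 3.

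It does not exclude more, because of the mixed sum $(3,3)$. The finer sets $U(p,N)$ remove the advantage of such compromises and raise the bound to 4.

## 4 Conclusions

We have studied the component-wise performance ratio of [10] with respect to one Pareto optimal solution. A single criterion ratio $\alpha$ yields essentially $\alpha^Q$, and unless $P=NP$ this exponent cannot be improved in general. For the bottleneck TSP with triangle inequality and fixed $Q$ the threshold is exactly $2^Q$, or $2^Q-1$ in terms of $R_q$. Thus one can compute a polynomial number of tours that approximate every Pareto optimal tour within 2, and still be unable to name one tour that approximates any of them within less than $2^Q$.

Several questions remain open. The most natural concerns the TSP with sum objectives and triangle inequality. Corollary 1 gives ratio $(1+\varepsilon)(3/2)^Q$, but we have no lower bound that grows with $Q$. Theorem 2 applies only to the version with alternatives, and the legs used in Proposition 1 are too expensive when weights are added.

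For growing $\beta$, the logarithms of the bounds on $k$ in Theorems 3 and 5 differ by a factor of order $\log\log\beta$. Finally, the definition in [10] allows a different bound for each criterion, and it would be interesting to determine all attainable vectors of ratios.
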